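# The Price of Greed in Search through Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

In search through comparisons, a target is located by repeatedly asking which of two objects is closer to it. The greedy rule asks about the pair that splits the remaining candidates most evenly, and in experiments it needs far fewer queries than methods with guarantees. We ask whether it is always as good as a *random* pair of candidates, when the prior has a bounded doubling constant $c$. It is not. Random pairs find the target in at most $3c^4H$ expected queries, where $H$ is the entropy of the prior. In contrast, generalized binary search and its variants F-GBS and S-GBS need $\Theta(\log^2 n/\log\log n)$ queries on the worst databases of $n$ equally likely objects, even in Euclidean space with $c\le 3$. Under a non-uniform prior they can need $n/6$ queries in $\mathbb R^3$ while $c$ and $H$ stay bounded. We also give two simple restrictions of the greedy rule that restore a cost of order $H$.

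## 1. Introduction

A user has in mind one of $n$ objects in a database, drawn from a known prior $\mu$. We may show her two objects and learn which is closer to her target. We know how each object ranks the others by distance, but not the distances themselves. The goal is to identify the target with few queries.

Karbasi, Ioannidis and Massoulié (2012a) solved this problem with $4c^6(1+H(\mu))$ expected queries. Here $H(\mu)$ is the entropy of the prior, a lower bound for every algorithm, and $c$ is its doubling constant. They compared their algorithm, RankNetSearch, with two heuristic versions of *generalized binary search* (GBS), the greedy rule that always submits the most balanced query. The first, F-GBS, considers only pairs of objects that may still be the target. The second, S-GBS, considers only pairs that share a rank net.

Neither heuristic came with a guarantee, yet both used 2 to 10 times fewer queries than RankNetSearch. The general theory places GBS only within a factor $O(H_{\max}(\mu))$ of the optimum, where $H_{\max}(\mu)=\max_x\log\frac1{\mu(x)}$. The authors suggested that this factor could be improved for comparison queries. Their experiments give the impression that greedy selection is the best choice whenever one can afford to compute it.

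We test this impression against the simplest alternative. F-GBS examines every pair of candidates to find the most balanced one. *Is that pair always as good as a random one?* We show that it can be worse by an unbounded factor, and we determine the factor.

First, we prove that drawing both objects at random from the remaining candidates costs at most $3c^4H(\mu)$ queries. This improves the guarantee of RankNetSearch and needs no nets. The earlier analysis of random pairs assumed a doubling condition on every candidate set that can arise. We assume it only of the prior.

Second, we determine the worst-case ratio to the optimum of GBS, F-GBS and S-GBS at bounded $c$. It is $\Theta(\log n/\log\log n)$ for the uniform prior and $\Theta(H_{\max})$ in general. The lower bounds, which are our main contribution, hold in Euclidean space and for every tie-breaking rule. A bounded doubling constant therefore does not improve the general guarantees for greedy selection.

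Third, we show how to use greedy selection safely. Taking the best of $k$ random pairs costs at most $(k+1)c^5H(\mu)$ queries. Taking the best pair that passes a simple rank test costs at most $2c^4H(\mu)$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 analyzes random pairs and the two safe greedy rules. Section 5 gives matching bounds for unrestricted greedy selection. Proofs are in the appendices.

## 2. Related Work

Goyal *et al.* (2008) introduced search through comparisons. Karbasi *et al.* (2011) added a prior and obtained $O(c^3HH_{\max})$ queries. This was reduced to $O(c^5H)$ when distances are known (Karbasi et al., 2012b) and to $O(c^6H)$ from ranks alone (Karbasi et al., 2012a).

Splitting a set by two pivots goes back to Uhlmann (1991). Haghiri *et al.* (2017) proved that uniformly random pivots give a tree of height $O(\tilde c^{\,2}\log n)$ with high probability. Their *strong expansion rate* $\tilde c$ bounds the doubling constant of every set that can occur in the tree. They remarked that such an assumption seems unavoidable because the splits depend on the data. We remove it for the mean depth, which is the expected search cost, and make no claim about the height.

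Kazemi *et al.* (2018) analyzed pairs whose distance is comparable to the diameter of the candidate set, again under a strong doubling condition, and allowed the oracle to abstain. They also noted the difficulty of obtaining tight bounds for greedy selection in this problem.

For arbitrary binary tests, greedy selection is well understood. Its approximation ratio is $O(H_{\max})$ (Dasgupta, 2005). For uniform priors the worst-case ratio is $\Theta(\log n/\log\log n)$ (Kosaraju et al., 1999; Dasgupta, 2005; Li et al., 2020). Structural conditions that give a constant ratio were found by Nowak (2011) and by Mussmann and Liang (2018).

The upper bounds of Section 5 adapt Dasgupta's pair-counting argument and the entropy argument of Li *et al.* For GBS and S-GBS at fixed $c$, they also follow from those works and the rank-net bound. For F-GBS, whose available queries shrink during the search, we need a new geometric lemma. The idea of misleading GBS with tests that are slightly too attractive comes from the abstract lower bounds just cited. Those constructions are free to choose their tests. In our setting every pair of objects is a test, and the metric must keep all the useful ones unattractive while remaining doubling.

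## 3. Definitions and Preliminaries

### 3.1. Search through Comparisons

Let $(\mathcal N,d)$ be a metric space of $n\ge2$ objects, and let the target $t$ be drawn from a prior $\mu$ that is positive on $\mathcal N$. We write $\log$ for the binary logarithm.

**Comparison Oracle.** The answer to a query $(x,y)$ is

$$\mathcal O_t(x,y)=\begin{cases}+1&\text{if } d(x,t)<d(y,t),\\-1&\text{otherwise.}\end{cases}$$

An algorithm knows $\mu$ and the maps $\mathcal O_z$ for all $z\in\mathcal N$. A query divides $\mathcal N$ into two sides according to the answer each object would give. It *splits off* $S$ if these sides are $S$ and $\mathcal N\setminus S$.

**Version Space.** The version space $V$ consists of the objects that agree with all answers so far. The search ends when $|V|=1$. Given the history, the target has law $\mu(\cdot\mid V)$. A query $(x,y)$ is *internal* if $x$ and $y$ are distinct members of the current $V$.

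**Cost and Doubling Constant.** The cost of an algorithm is its expected number of queries. The least possible cost satisfies $OPT\ge\max\{1,H(\mu)\}$. Let $B_x(R)$ be the closed ball of radius $R$ around $x$. The doubling constant is the least $c$ such that $\mu(B_x(2R))\le c\,\mu(B_x(R))$ for all $x$ and $R\geq 0$.

### 3.2. Greedy Rules

The *balance* of a query is the smaller of the masses of the two parts into which it divides $V$. A greedy rule submits an *admissible* query of maximum balance. The three rules differ in which queries are admissible:

- **GBS** admits all pairs in $\mathcal N^2$.
- **F-GBS** admits the pairs in $V^2$.
- **S-GBS** admits the pairs that lie in a common net of the rank-net hierarchy.

We need only the following fact about that hierarchy.

**Fact 1** (Karbasi et al., 2012a, Theorem 2 and Appendix D). RankNetSearch *submits only pairs from a common net, and identifies each target $t$ within $4c^6\lceil\log(1/\mu(t))\rceil$ queries.*

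## 4. An Entropy Bound for Random Pairs

The restriction of $\mu$ to a version space need not be doubling, and there may be no well-balanced query at all. We therefore measure progress by the regions that have been emptied around the target, rather than by the mass of $V$.

### 4.1. Lunes

For distinct $x,y$, define

$$\Lambda_1(x,y)=B_x(d(x,y))\cap B_y(d(x,y)),\qquad \Lambda_2(x,y)=B_x(d(x,y))\cup B_y(d(x,y)).$$

The first set is the closed *lune* of the pair, familiar from relative neighbourhood graphs (Toussaint, 1980). Both sets can be read off the rankings of $x$ and $y$.

**Lemma 1.** *Let $\alpha\in\{1,2\}$. In any search for $t$, started from any set of candidates containing $t$, at most $c^{3+\alpha}\ln\frac1{\mu(t)}$ internal queries $(x,y)$ satisfy $t\in\Lambda_\alpha(x,y)$.*

The proof, in Appendix A, is a packing argument. Each such query empties a ball around the rejected object, and the radius of this ball is comparable to its distance from $t$.

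### 4.2. The Algorithm

---
**Algorithm 1** RandomPair($\mathcal O_t$)

**Input**: Oracle $\mathcal O_t$  
**Output**: Target $t$  
$V\leftarrow\mathcal N$  
**while** $|V|>1$  
&emsp;Draw $x,y$ independently from $\mu(\cdot\mid V)$, conditioned on $x\ne y$  
&emsp;$V\leftarrow\{z\in V:\mathcal O_z(x,y)=\mathcal O_t(x,y)\}$  
**return** the member of $V$

---

Each iteration uses one query and $O(|V|)$ operations. The target and the two sampled objects play symmetric roles, so the queried pair is a longest side of their triangle at least a third of the time. In that case the target lies in the lune.

**Theorem 1.** *The cost of* RandomPair *is at most $3c^4H(\mu)$.*

For the uniform prior, this says that the random comparison tree of Haghiri *et al.* has expected mean depth at most $3c^4\log n$. It can therefore be built with $O(c^4n\log n)$ comparisons in expectation, under the ordinary expansion condition.

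The same argument leaves room for some greedy choice.

**Theorem 2.** *(a) Suppose that at each step we draw $k$ independent pairs as in Algorithm 1 and submit the most balanced one. The cost is at most $(k+1)c^5H(\mu)$.*

*(b) Suppose that at each step we submit the most balanced internal pair satisfying $\mu(\Lambda_1(x,y)\cap V)\ge\mu(V)/2$. Such a pair always exists, and the cost is at most $2c^4H(\mu)$.*

Both theorems are proved in Appendix B.

## 5. Tight Bounds for Greedy Rules

Every statement in this section holds for arbitrary, possibly randomized, tie-breaking.

### 5.1. An Upper Bound

The lune of a farthest pair in $V$ contains all of $V$. By Lemma 1, any version space can thus be searched efficiently using only its own objects. Comparing the greedy rules with such a search gives the following bounds, proved in Appendix C.

**Theorem 3.** *Let $K=c^4$ for GBS and F-GBS, and $K=4c^6$ for S-GBS. Each rule has cost at most $4K(1+H(\mu))(1+H_{\max}(\mu))$. For the uniform prior, its cost is $O(K\log^2n/\log\log n)$.*

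### 5.2. Planting Queries

Our lower bounds add a query to a database by replacing one object with two nearly identical *twins*. Let $Z$ be a finite Euclidean set with at least two points, and let $h\in S\subseteq Z$. We say that $S$ is *exposed at* $h$ if some affine function is zero at $h$, negative on $S\setminus\{h\}$, and positive on $Z\setminus S$.

**Lemma 2.** *Let $Y\subseteq Z$, and for each $h\in Y$ let $S_h$ be exposed at $h$. We can replace each $h\in Y$ by two points $h^+,h^-$, and each other point of $Z$ by one point, all arbitrarily close to the originals, so that the following hold. Here $\hat S$ denotes the set of replacements of the points of $S$.*

*(a) Every strict inequality $d(z,x)<d(z,y)$ in $Z$ remains true for all replacements of $z,x,y$.*

*(b) The* twin query *at $h$, which compares $h^+$ and $h^-$ in either order, splits off $\hat S_h\setminus\{h^+\}$.*

*(c) No other query separates $h^+$ from $h^-$.*

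By (c) and Fact 1, every twin query is admissible for S-GBS, however the nets are built. In fact, both lower bounds below apply to greedy selection from *any* fixed family of pairs that can identify every target.

We control the doubling constant with the next lemma. A *chain* at $z$ is a sequence $\{z\}=C_0\subseteq\dots\subseteq C_\ell=\mathcal N$ such that, for each $i<\ell$, every object outside $C_i$ is more than twice as far from $z$ as every object in $C_i$.

**Lemma 3.** *If every object has a chain with $\mu(C_{i+1})\le\gamma\,\mu(C_i)$ for all $i$, then $c\le\gamma$.*

Both lemmas are proved in Appendix D.

### 5.3. Lower Bounds

**Theorem 4.** *For infinitely many $n$, there is a set of $n$ points in Euclidean space of dimension at most $3\log n$ whose uniform prior has $c\le3$ and $OPT\le\log n+1$, while each of GBS, F-GBS and S-GBS has cost at least*

$$\Big(\frac1{64}-o(1)\Big)\frac{\log^2n}{\log\log n}.$$

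The construction, in Appendix E, places the objects near the vertices of three boxes. Each box has $L\approx\frac12\log n$ dimensions, with geometrically decreasing side lengths. Ordinary queries reveal the coordinates of the target's vertex, and reading these coordinates in order is essentially optimal.

The planted queries are initially better balanced. They lead the greedy rule to a version space spread evenly over the $L$ neighbours of one vertex. There, a coordinate query splits off only a $1/L$ fraction. Further planted queries split off at least a $2/L$ fraction and keep the spread even. The greedy rule then spends order $L$ queries for every $\log L$ bits it learns.

The usual remedy for the factor $H_{\max}$ is to round up small probabilities (Kosaraju et al., 1999). It has no effect here, since the prior is uniform. When small probabilities are allowed, three dimensions suffice for a much larger gap.

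**Theorem 5.** *For every $n\ge6$ divisible by 3, there are $n$ points in $\mathbb R^3$ and a prior with $c\le5$, $H(\mu)\le3$ and $H_{\max}(\mu)\le n$, for which each of GBS, F-GBS and S-GBS has cost at least $n/6$.*

The proof is in Appendix F. On this instance, RandomPair and RankNetSearch have cost $O(1)$.

For any fixed bound $c\le c_0$ with $c_0\ge5$, the worst-case ratios to $OPT$ are therefore as follows.

| Rule | Uniform prior | General prior |
|---|---|---|
| GBS, F-GBS, S-GBS | $\Theta(\log n/\log\log n)$ | $\Theta(H_{\max})$ |
| RandomPair | $O(1)$ | $O(1)$ |
| Rules of Theorem 2 (fixed $k$) | $O(1)$ | $O(1)$ |

## 6. Conclusion

A bounded doubling constant makes random pairs order-optimal, but leaves the worst-case ratio of greedy selection as large as it is for arbitrary tests. Rank nets, which were introduced to save computation over GBS, can therefore save queries as well.

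Our hard instances rely on near-duplicate objects, and the separation in Theorem 4 is asymptotic. They do not contradict the good behaviour of greedy rules on benchmark data, and we report no experiments of our own. It would be useful to learn whether the rules of Theorem 2 retain that behaviour. We have not tried to optimize the exponents of $c$.

## A. Proof of Lemma 1

The *loser* of a query $(x,y)$ is $y$ if the answer is $+1$, and $x$ otherwise. Any object that survives the query is at least as far from the loser as from the other queried object. By the triangle inequality, its distance from the loser is at least $d(x,y)/2$.

Let $y_1,\dots,y_m$ be the losers of the queries counted in the lemma, in order of time, and put $r_i=d(t,y_i)$. Since $t$ survives, $r_i>0$. Since $t\in\Lambda_\alpha$, the two objects of the $i$-th counted query are at distance at least $r_i/\alpha$.

For $j>i$, the object $y_j$ survived the $i$-th query, because the $j$-th query is internal. Hence $d(y_i,y_j)\ge r_i/(2\alpha)$, and

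$$r_i+r_j\le2r_i+d(y_i,y_j)\le(4\alpha+1)\,d(y_i,y_j).$$

Set $\rho_i=r_i/(4\alpha+2)$ and $A_i=B_{y_i}(\rho_i)$. These balls are pairwise disjoint, and none contains $t$.

For $z\in A_i$, the ball $B_t(d(t,z))$ lies in $B_{y_i}(2r_i+\rho_i)$. Moreover, $2r_i+\rho_i=(8\alpha+5)\rho_i\le2^{3+\alpha}\rho_i$. Thus $\mu(B_t(d(t,z)))\le c^{3+\alpha}\mu(A_i)$. Summing over the balls gives

$$\frac m{c^{3+\alpha}}\le\sum_{z\ne t}\frac{\mu(z)}{\mu(B_t(d(t,z)))}.$$

List the objects as $z_0=t,z_1,\dots,z_{n-1}$ by increasing distance from $t$, and let $M_k=\mu(\{z_0,\dots,z_k\})$. The term of $z_k$ is at most $(M_k-M_{k-1})/M_k\le\ln(M_k/M_{k-1})$. These bounds add up to $\ln(1/\mu(t))$. □

## B. Proofs of Theorems 1 and 2

Consider a rule that submits internal queries. Suppose that, given any history with $|V|\ge2$, the next query satisfies $t\in\Lambda_\alpha(x,y)$ with probability at least $\theta$. Let $T$ be the total number of queries. The expected number of queries counted by Lemma 1 is at least $\sum_{\tau\ge1}\theta\Pr(T\ge\tau)=\theta\,\mathbb E[T]$. Averaging that lemma over $t$ gives

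$$\mathbb E[T]\le c^{3+\alpha}H(\mu)/\theta.\tag{1}$$

Fix a history and write $\nu=\mu(\cdot\mid V)$. The target has law $\nu$ and is independent of the next random choices.

**Theorem 1.** Let $t,x,y$ be independent with law $\nu$. Unless all three coincide, one of their three mutual distances is both positive and maximal. By symmetry,

$$\Pr\big(x\ne y,\ t\in\Lambda_1(x,y)\big)\ge\tfrac13\Pr(t,x,y\text{ not all equal})\ge\tfrac13\Pr(x\ne y).$$

So (1) applies with $\alpha=1$ and $\theta=1/3$.

**Theorem 2(a).** We use an observation on ranks that also appears in Haghiri *et al.* (2017). Fix $x$, draw $y$ from $\nu$, and let $U=\nu(B_x(d(x,y)))$. Then $\Pr(U\le u)\le u$ for all $u\in[0,1]$. This remains true after conditioning on $y\ne x$, which removes the outcome where $U$ is smallest.

The minimum of $U$ over $k$ independent pairs therefore has expectation at least $\int_0^1(1-u)^k\,du=1/(k+1)$. Each pair satisfies $\nu(\Lambda_2(x,y))\ge U$. Whichever pair is submitted, (1) applies with $\alpha=2$ and $\theta=1/(k+1)$.

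**Theorem 2(b).** A farthest pair in $V$ passes the test, as its lune contains $V$. Apply (1) with $\alpha=1$ and $\theta=1/2$. □

## C. Proof of Theorem 3

Fix any randomness used in tie-breaking, and put $D(z)=K(1+\log\frac1{\mu(z)})$. For a version space with $|V|\ge2$, let $s(V)$ be the balance of the greedy query. For any nonempty $V$, let $R(V)=\mu(V)-\max_{z\in V}\mu(z)$.

**Lemma 4.** $\ \mu(V)R(V)\le2s(V)\sum_{z\in V}\mu(z)D(z)$.

*Proof.* Some decision tree identifies each $z\in V$ within $D(z)$ queries, all admissible at $V$. For S-GBS this is Fact 1. For the other two rules, repeatedly query a farthest pair of the remaining candidates and apply Lemma 1.

At a node $q$ of this tree, let $V_q^+$ and $V_q^-$ be the members of $V$ sent to its two children. One of these sets has mass at most $s(V)$, by the greedy choice. Any two distinct objects of $V$ are separated at exactly one node. Hence

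$$\sum_{z\in V}\mu(z)\big(\mu(V)-\mu(z)\big)=2\sum_q\mu(V_q^+)\mu(V_q^-)\le2s(V)\sum_q\mu(V_q^+\cup V_q^-).$$

The left side is at least $\mu(V)R(V)$. The last sum is at most $\sum_{z\in V}\mu(z)D(z)$. □

**General priors.** Let $W(V)=\min\{\mu(V),2R(V)\}$. We claim that $W(V')\le W(V)-s(V)$ for each child $V'$ of $V$ in the greedy tree.

If $W(V)=\mu(V)$, this follows from $\mu(V')\le\mu(V)-s(V)$. Otherwise $W(V)=2R(V)$, and we let $z^*$ be a heaviest object of $V$. If $z^*\in V'$, then $R(V')\le R(V)-s(V)$. If $z^*\notin V'$, then both $W(V')$ and $s(V)$ are at most $\mu(V')\le R(V)$. This proves the claim.

At internal nodes, $W$ lies between $\min_z\mu(z)$ and 1. Along a root-to-leaf path, the last ratio $s(V)/W(V)$ is at most 1, and each earlier one is at most $\ln(W(V)/W(V'))$. The ratios along the path thus sum to at most $1+H_{\max}(\mu)$.

The cost is the sum of $\mu(V)$ over the internal nodes. By Lemma 4 and $W\le 2R$,

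$$\sum_V\mu(V)\le\sum_z\mu(z)D(z)\sum_{V\ni z}\frac{4s(V)}{W(V)}\le4K(1+H(\mu))(1+H_{\max}(\mu)).$$

**Uniform prior.** Here $D(z)=D=K(1+\log n)$ and $R(V)\ge\mu(V)/2$. Lemma 4 gives $s(V)\ge\mu(V)/(4D)$, so each answer has conditional entropy at least $\log(4D)/(4D)$. By the chain rule, these entropies, weighted by $\mu(V)$, sum to $\log n$. The cost is therefore at most $4D\log n/\log(4D)$. □

## D. Proofs of Lemmas 2 and 3

**Lemma 2.** Let $F_h$ be the affine function that exposes $S_h$. First perturb $Z$ so that no point is equidistant from two distinct points. An arbitrarily small perturbation suffices, since we need only avoid the zeros of finitely many nonzero polynomials. It preserves all strict comparisons. After subtracting a constant from each $F_h$, it also preserves exposure.

Now put $h^\pm=h\pm\theta\nabla F_h$ for a small $\theta>0$. A query between replacements of distinct points $x,y$ is answered by every replacement of $z$ just as $(x,y)$ is answered by the perturbed $z$. This proves (a), and shows that such queries separate no twins.

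The bisector of $h^+$ and $h^-$ is the hyperplane $F_h=0$. For $z\ne h$, the function $F_h$ has the same nonzero sign at $z$ and at its replacements. This proves (b) and completes (c). □

**Lemma 3.** Given $z$ and $R$, take the largest $i$ with $C_i\subseteq B_z(R)$. If $i=\ell$, there is nothing to prove. Otherwise $C_{i+1}$ contains an object at distance more than $R$ from $z$, so $B_z(2R)\subseteq C_{i+1}$. Hence $\mu(B_z(2R))\le\gamma\mu(C_i)\le\gamma\mu(B_z(R))$. □

## E. Proof of Theorem 4

**The base points.** Let $L=2^r$ with $r\ge5$. The points of $Z$ are indexed by

$$z=(v,\xi,j,u)\in\{1,2,3\}\times\{\pm1\}^L\times\{1,\dots,L\}\times\{0,1\}^L.$$

Let $p=p(z)$ be $\xi$ with its $j$-th sign reversed, so that $(v,p,j,u)$ also determines $z$. We use three kinds of subsets of $Z$:

- A *block* is obtained by fixing $v$.
- A *ray* is obtained by fixing $v$ and $p$.
- A *star* is obtained by fixing $v$ and $\xi$.

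Put $M=2L+r+2$. Let $\lambda(z)\in\{0,1\}^M$ be the binary encoding of $(v,\xi,j,u)$, field by field, and let $\beta(z)$ be that of $(v,p,j,u)$. Define

$$\rho_z=1+\delta\sum_{i=1}^M\beta_i(z)8^{-i}.$$

For $\delta>0$ these numbers are distinct.

Take three mutually orthogonal copies of $\mathbb R^{L+1}$. In the $v$-th copy, let $e_z=\kappa\,(1,p_1/4,\dots,p_L/4^L)$, where $\kappa<1$ makes $e_z$ a unit vector. Place $z$ at

$$\big(\rho_ze_z,\ \eta\lambda(z)\big)\in\mathbb R^{3(L+1)}\times\mathbb R^M.$$

We choose $\delta>0$ sufficiently small, and then $\eta>0$ sufficiently small.

**The planted queries.** Define a tree $\mathcal T$ of subsets of $Z$, with root $Z$. Its first $L$ levels fix the coordinates of $\xi$ one at a time. The next level fixes $v$, which gives the stars. Each of the last $k=\lfloor L/(2r)\rfloor$ levels fixes $r-1$ more bits of $u$, dividing a node into $m=L/2$ children. Siblings have equal size, and every node has at least $L2^{L/2}$ points.

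Give each non-root node $S$ its own point $h\in S$, and set $S_h=S$. To see that distinct points are available, assign each node to a leaf below it. A leaf receives at most $2L$ nodes, which is fewer than its size. For every remaining $h\in Z$, set $S_h=\{h\}$.

Each $S_h$ is defined by agreement with $\lambda(h)$ on some set $J$ of coordinates. Let $\Delta_J(z)$ count the coordinates in $J$ where $\lambda(z)$ differs from $\lambda(h)$, and let $\Delta(z)$ count all such coordinates. Both counts are affine functions of the position of $z$. The function $(M+1)\Delta_J-\Delta$ exposes $S_h$ at $h$.

Apply Lemma 2 with $Y=Z$ to obtain $\mathcal N$. Then $n=6L4^L$, and the dimension is $5L+r+5\le3\log n$.

**Lemma 5.** *Every query between distinct objects, other than a twin query, splits off a set $\hat S$, where $S$ is (i) a block, (ii) the points of one block with a given value of one coordinate $p_i$, or (iii) a subset of a ray.*

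*Proof.* By Lemma 2(a) and (c), and since $\eta$ is small, it suffices to examine strict comparisons in $Z$ at $\eta=0$. There,

$$d(z,x)^2-d(z,y)^2=\rho_x^2-\rho_y^2-2\rho_z\big(\rho_x\langle e_z,e_x\rangle-\rho_y\langle e_z,e_y\rangle\big).$$

If the two inner products differ, then for small $\delta$ the point $z$ strictly prefers the point with the larger one. If both equal $g<1$, the expression is $(\rho_x-\rho_y)(\rho_x+\rho_y-2g\rho_z)$. In that case $z$ strictly prefers the point with smaller $\rho$.

Suppose $x$ and $y$ lie in different blocks. Inner products are positive within a block and zero between blocks. So each of their two blocks prefers its own point, and the whole third block prefers the one with smaller $\rho$. This is case (i).

Suppose they lie in the same block, and $p(x),p(y)$ first differ at coordinate $i$. Since $16^{-i}>\sum_{i'>i}16^{-i'}$, each $z$ in that block prefers the point that agrees with it in $p_i$. Both other blocks prefer the smaller $\rho$. This is case (ii).

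Finally, if they lie on the same ray, every point off that ray prefers the smaller $\rho$. This is case (iii). □

**The doubling constant.** For an object replacing $z$, take the following sequence of sets: the object itself, its twin pair, the sets that fix successively shorter prefixes of $\beta(z)$ down to its block, and $\mathcal N$. Each step doubles the size, except the last, which triples it.

To check that this is a chain, consider the distances in $Z$ at $\eta=0$.

- Two points on a ray whose strings $\beta$ first differ at bit $i$ are at distance between $\frac67\delta8^{-i}$ and $\frac87\delta8^{-i}$.
- Two points in a block whose strings $p$ first differ at coordinate $i$ have, as $\delta\to0$, limiting distance between $2\kappa4^{-i}$ and $2.1\kappa4^{-i}$.
- Points in different blocks have limiting distance $\sqrt2$.

For small $\delta$, successive scales are separated by a factor greater than 2. This persists when $\eta$ and the displacements of Lemma 2 are small. Lemma 3 gives $c\le3$.

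**The optimum.** Two queries identify the block, and $L$ queries of type (ii) identify the ray. Binary search along the ray, comparing adjacent points, takes $L+r$ queries. One twin query finishes the search. The total is $2L+r+3\le\log n+1$.

**The greedy search.** Associate with each query its set $S\subseteq Z$, given by Lemma 5 or, for a twin query, by $S_h$. Call $I\subseteq Z$ *regular* if it is a union of at least two children of a single node of $\mathcal T$. These children are its *parts*.

**Lemma 6.** *Let $I$ be regular, with parts of size $\sigma$. The set $S$ of any query either divides $I$ into one part and the rest, or satisfies*

$$\min\{|I\cap S|,|I\setminus S|\}\le(1-1/L)\,\sigma.\tag{2}$$

*Proof.* If $S$ is a node of $\mathcal T$ or a singleton, then $I\cap S$ is all of $I$, is one part, or has size at most $\sigma/2$. For the sets in Lemma 5, there are three cases.

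First, suppose the parts of $I$ differ in a coordinate of $\xi$. Then $|I|=2\sigma$, and $I$ is spread equally over the blocks. Since $S$ lies in one block, $|I\cap S|\le2\sigma/3$.

Second, suppose the parts are stars. Then $S$ meets at most one of them. Within a star, $p_i\ne\xi_i$ holds exactly when $j=i$, and a ray determines $j$. So a nonempty $I\cap S$ is a whole part in case (i), has size $\sigma/L$ or $(1-1/L)\sigma$ in case (ii), and has size at most $\sigma/L$ in case (iii).

Third, suppose $I$ lies inside a star. Then $I$ is spread equally over the values of $j$, and $|I|\le m\sigma$. By the same observations, one of $I\cap S$ and $I\setminus S$ involves at most one value of $j$. Its size is at most $m\sigma/L=\sigma/2$. □

Fix the tie-breaking randomness and a target of the form $z^-$. Let $I_\tau$ consist of the points of $Z$ that lie on the same side as $z$ of the sets of the first $\tau$ queries. The version space $V_\tau$ can differ from $\hat I_\tau$ only at objects $h^+$ whose twin queries have been asked. There are at most $\tau$ of these.

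We show by induction that, until $I_\tau$ is a leaf of $\mathcal T$, it is regular and the next query divides it into one part and the rest. The set $I_0=Z$ is regular, and such a division always leaves a regular set or a leaf. At most $L+2+k(m-1)$ such divisions can occur along a search, so $\tau+1\le L^2$ throughout.

Suppose $I_\tau$ is regular, and let $S_h$ be one of its parts. The twin query at $h$ has not been asked, since otherwise $I_\tau$ would be contained in $S_h$ or disjoint from it. Both $h^+$ and $h^-$ therefore belong to $V_\tau$, and this query is admissible for all three rules.

Each of its sides contains at least $2\sigma-L^2$ objects of $V_\tau$. A query satisfying (2) has a side with at most $2\sigma-2\sigma/L+L^2$ such objects. Since $\sigma/L\ge2^{L/2}>L^2$, the latter query has strictly smaller balance and is not chosen. Lemma 6 completes the induction.

Now take a node $P$ that is a star or a non-leaf descendant of one. All targets $z^-$ with $z\in P$ give the same answers until $I_\tau=P$. The $m$ children of $P$ are then split off one at a time. Targets in the $i$-th child spend $\min\{i,m-1\}$ queries at this node, which averages at least $m/2$.

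There are $k$ such levels, and the targets $z^-$ have total mass $1/2$. The cost is thus at least $km/4=kL/8$. Since $\log n=(2+o(1))L$, the theorem follows. □

## F. Proof of Theorem 5

**The instance.** Let $n=3k$ and $\varepsilon_i=100^{-i}$. Consider the curves

$$a(\varepsilon)=(1+\varepsilon,\,0,\,\varepsilon^2),\qquad b(\varepsilon)=(0,\,1+\varepsilon,\,\varepsilon^2).$$

The set $Z$ consists of the origin $o$ and the points $a_i=a(\varepsilon_i)$ and $b_i=b(\varepsilon_i/2)$ for $1\le i\le k$. Write $A=\{a_1,\dots,a_k\}$ and $B=\{b_1,\dots,b_k\}$.

For $i<k$, put $\sigma=\varepsilon_{i+1}$ and $\tau=2\varepsilon_i$, and let

$$F(z)=z_3-(\sigma+\tau)(z_1+z_2-1)+\sigma\tau.$$

This function equals $(\varepsilon-\sigma)(\varepsilon-\tau)$ on both curves and is positive at $o$. It therefore exposes $\{a_i,b_i,a_{i+1}\}$ at $a_{i+1}$.

Apply Lemma 2 with $Y=\{a_2,\dots,a_k\}$, obtaining $3k$ objects. Call the replacement of $a_1$ by the name $a_1^+$, and keep the names $o$ and $b_i$. Give $o$ weight 3, and give every object of index $i$ weight $w_i=4^{1-i}$. Let $\mu$ be proportional to these weights.

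The weight of $\hat A$ lies in $[3/2,5/3)$ and that of $\hat B$ in $[5/4,4/3)$. So the total weight is between 5 and 6, and $\mu(o)>1/2$. It follows that $H_{\max}(\mu)\le2k+1\le n$ and

$$H(\mu)\le\log6-\tfrac12\log3+\sum_{i\ge2}\tfrac35w_i\cdot2(i-1)<3.$$

**The doubling constant.** At $o$, use the chain $\{o\}\subset\mathcal N$. At an object of index $i$, take the object itself, then its twin pair if it has one, then the objects on its curve with index at least $j$ for $j=i,i-1,\dots,1$, and finally $\mathcal N$.

In $Z$, distances along a curve are within a factor $1.001$ of the differences of the parameters, and all other distances are at least 1. So these sequences are chains when the displacements are small. Their successive weight ratios are at most 5, and Lemma 3 gives $c\le5$.

**The ordinary queries.** Every non-twin query splits off a subset of $\hat A$ or a subset of $\hat B$. Indeed, both $d(o,a(\varepsilon))^2$ and

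$$d(b(\varepsilon'),a(\varepsilon))^2=(1+\varepsilon)^2+(1+\varepsilon')^2+(\varepsilon^2-\varepsilon'^2)^2$$

increase strictly with $\varepsilon$ for parameters in $[0,1/100]$. Thus $o$ and all of $B$ agree on any query within $A$. A query between $o$ and $A$ splits off $A$. The same statements hold with $A$ and $B$ exchanged. A query between $A$ and $B$ puts these two sets on opposite sides, and $o$ joins one of them. Lemma 2(a) transfers these facts to $\mathcal N$.

**The greedy search.** Let the target be $o$. Let $V_i$ consist of $o$, $a_i^+$, $b_i$ and all objects of index greater than $i$, so that $V_1=\mathcal N$. For $i<k$, the balances on $V_i$, measured in weights, are as follows.

- The twin query at $a_{i+1}$ splits off $\{a_i^+,b_i,a_{i+1}^-\}$, and has balance $9w_i/4$.
- A twin query at a later index has balance at most $13w_i/16$.
- A twin query at an earlier index has balance 0.
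- Any other query has balance at most $w_i+2\sum_{j>i}w_j\le5w_i/3$.

The first query is strictly best. It is admissible for all three rules, since both its objects lie in $V_i$. The next version space is therefore $V_{i+1}$.

As $V_k$ still has three objects, the search for $o$ takes at least $k$ queries. The cost is at least $k\mu(o)\ge n/6$. □
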